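# Counting Edges and Degrees: A Short Proof of the SpotLight Criterion under Explicit Size Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a random sketch tell a new biclique from the same number of scattered edges? How little computation is needed to prove it? The main theorem on SpotLight (Eswaran, Faloutsos, Guha and Mishra, KDD 2018) separates an $n\times n$ biclique from random noise in an $N\times N$ graph, assuming $1\ll n^2\ll N^2$ and a lower bound on the sketch dimension $K$. We derive it from one counting identity and two binomial tail bounds, without computing the mean or variance of the distance over the noise. The proof (a) keeps the original threshold and conclusion and (b) makes "$\ll$" explicit: $n^2\ge 400K$ and $N\ge 200n$ suffice. The same identity shows that (c) the statement is false if "$1\ll n^2$" is read uniformly in $K$.

**KEYWORDS:** Anomaly detection; graph sketching; random graphs

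## 1 INTRODUCTION

A port scan or a burst of fraudulent messages leaves a dense block of new edges in a graph stream. SpotLight [4] looks for such blocks by recording the total edge weight in $K$ random regions of the graph. Its main guarantee, the *anomaly detection criterion* [4, Thm. 5.3], says that a new biclique moves this record farther, in mean square, than scattered edges do.

The published argument applies Chebyshev's inequality to a quadratic form in the random edges. This calls for a variance computation, which is omitted, followed by approximations and a quadratic inequality in $K$. We address the following.

**Problem 1.** ***Given*** *the SpotLight sketch,* ***prove*** *its anomaly detection criterion, with the original threshold,* ***using only counting and binomial tails.***

The idea is monotonicity. The distance caused by new edges is an increasing function of their number and of the average degree at their ends. Random noise has about as many edges as the biclique, but much smaller degrees.

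The statement itself needs some care, because [4] does not quantify "$\ll$". We prove it with $n^2$ large compared to $K$, and in fact under a weaker condition. If $n$ is only required to exceed a bound independent of $K$, the statement is false, so no proof can cover that reading.

We contribute: **(a) Identity (Sec. 4):** an exact two-parameter formula for the distance. **(b) Short proof (Sec. 5.1):** the criterion under explicit size conditions, implied by $n^2\ge400K$ and $N\ge200n$. **(c) Limits (Sec. 5.2):** the limiting false positive rate as $n\to\infty$ and $N/n\to\infty$. It yields the counterexample, and shows that our conditions cover every such regime in which the rate tends to zero. Part (b) does not depend on part (c).

## 2 RELATED WORK

**Sketches for graph anomalies.** The sketch, the distance, the control group and the threshold all come from [4], whose argument is the only earlier proof of the criterion that we know. It uses a variance proportional to $K$. However, every sketch dimension sees the same random graph, so the variance is proportional to $K^2$ (see Lem. 4.1). Later work [2] gives guarantees for a different sketch.

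**Counting under node sampling.** Sorting pairs of edges by their shared endpoints is a standard second-moment device, and the appendix of [4] uses it too. Klusowski and Wu [5, Thm. 1] bound the variance of a sampled subgraph count by the true count and the maximum degree. Our Lem. 4.1 is an exact bipartite version of this calculation for edges. The new step is to apply it to each outcome of the noise, instead of averaging over the noise.

**Planted subgraph detection.** Edge counts and degrees are familiar test statistics for dense subgraphs [1, 6]. Our union bound on the maximum degree is textbook material [3].

Table 1 compares the two arguments.

| Ingredient | [4] | This work |
|---|---|---|
| Counting pairs of edges | ✔ | ✔ |
| Mean of the distance over the noise | ✔ | |
| Variance of the distance over the noise | ✔ (not derived) | |
| Approximate equalities | ✔ | |
| Solving and relaxing a quadratic in $K$ | ✔ | |
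| Tail bounds for | a quadratic form | binomials |

*Table 1: What each proof of the criterion uses.*

## 3 PRELIMINARIES

**Sketch.** Fix a weighted graph $\mathcal G$ with $N$ sources and $N$ destinations. A node that plays both roles is treated as two nodes. For each $k=1,\dots,K$, select every source with probability $p$ and every destination with probability $q$, all independently. As in the analysis of [4], we take $p=q$. An edge is *lit* in dimension $k$ if both its ends are selected, and $v_k(\mathcal G)$ is the total weight of the lit edges. The *SL-distance* is

$$\bar d(\mathcal G,\mathcal G')=\mathbb E\sum_{k=1}^K\big(v_k(\mathcal G)-v_k(\mathcal G')\big)^2,$$

where the expectation is over the selections, which the two graphs share.

**Problem description.** For a set $H$ of source–destination pairs, let $\mathcal G+H$ be $\mathcal G$ with the weight of each pair in $H$ raised by one. We compare two graphs of this form.

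- In the anomaly $\mathcal G_{BC}$, the set $H$ is any complete $n\times n$ block.
- In the Erdős–Rényi control $\mathcal G_{ER}$, the set $H$ contains each of the $N^2$ pairs independently with probability $n^2/N^2$.

Define the *gap*

$$\Gamma=\bar d(\mathcal G,\mathcal G_{BC})-\bar d(\mathcal G,\mathcal G_{ER}).$$

It is random only through $\mathcal G_{ER}$. The *false positive rate* at separation $\epsilon$ is $\Pr[\Gamma<\epsilon]$.

## 4 PROPOSED METHOD

We summarize $H$ by two numbers: its size $M=|H|$ and its average end degree

$$D=\frac1{2M}\sum_{(s,d)\in H}(\deg s+\deg d).$$

Degrees are taken within $H$, and $D=0$ if $H$ is empty. Clearly $D$ is at most the maximum degree $\Delta$ of $H$. Complete proofs of all statements are in the appendix.

**Lemma 4.1 (Edges and Degrees).** *We have $\bar d(\mathcal G,\mathcal G+H)=K\,F(M,D)$, where*

$$F(M,D)=p^2M\big[(1-p)^2+2p(1-p)D+p^2M\big].\tag{1}$$

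**Example 1.** A star with $m$ edges has $D=(m+1)/2$, while a matching has $D=1$. The star is therefore farther from $\mathcal G$ by exactly $Kp^3(1-p)m(m-1)$, in agreement with [4, Lem. 5.1].

The function $F$ is nondecreasing in both arguments, and the biclique has $(M,D)=(n^2,n)$. It therefore suffices to bound $M$ and $\Delta$ for the control, and then evaluate $F$ at those bounds.

## 5 THEORETICAL ANALYSIS

When does the biclique stand out from the control? Is a size condition really needed? We take these questions in turn.

### 5.1 Criterion for anomaly detection

**Theorem 5.1 (Anomaly Detection Criterion).** *Let $0<p=q<1/2$, $\epsilon\ge0$ and $0<\delta<1$. Suppose that*

$$K>K_0+\frac{\epsilon}{p^3n^3},\qquad\text{where}\quad K_0=\frac{(1+p^2n^2)^2}{4p^2n^2\delta},\tag{2}$$

*and that $1\ll n^2\ll N^2$ in the sense that*

$$n^2\ge400K_0\qquad\text{and}\qquad N\ge200n.\tag{3}$$

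*Then, for every $\mathcal G$ and every position of the biclique,*

$$\Pr\big[\bar d(\mathcal G,\mathcal G_{BC})-\bar d(\mathcal G,\mathcal G_{ER})\ge\epsilon\big]\ge1-\delta.\tag{4}$$

Eqs. (2) and (4) are exactly the threshold and conclusion of [4, Thm. 5.3]. Since $K_0<K$, a sketch of any given dimension $K$ obeys the criterion once $n\ge20\sqrt K$ and $N\ge200n$, for all $p,\epsilon,\delta$ allowed by (2). For the choice $p=1/n$ recommended in [4], we have $K_0=1/\delta$, so the first condition in (3) is just $n\ge20/\sqrt\delta$.

Only a constant ratio $N/n$ is required. By contrast, the variance estimate in [4] is stated under a hypothesis that becomes $N\gg n^2$ for the control group.

### 5.2 Limits of the criterion

Lem. 4.1 also determines what happens without the first condition in (3). Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2 (Limiting False Positive Rate).** *Consider any sequence of parameters with $n\to\infty$, $N/n\to\infty$, $0<p=q<1/2$ and $0\le\epsilon\le Kp^3n^3$. Here $p,K,\epsilon$ may vary with $n$. Then*

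$$\Pr[\Gamma<\epsilon]=1-\Phi(z)+o(1),\qquad z=\frac{2(1-p)-\epsilon/(Kp^3n^3)}{2p+(1-p)^2/(pn^2)}.$$

The upper bound on $\epsilon$ holds automatically under (2).

**Corollary 5.3 (Role of the Size Condition).**

*(a) Along any sequence as in Thm. 5.2, the false positive rate tends to zero if and only if, for every fixed $\delta\in(0,1)$, condition (3) eventually holds.*

*(b) Let $p=q=1/3$, $\epsilon=0$, $\delta=0.02$ and $K=2n^2$. Then (2) holds for all $n\ge7$, but (4) eventually fails as $n\to\infty$ and $N/n\to\infty$.*

By (b), the condition $n^2\ge400K_0$ cannot be replaced by "$n$ exceeds a constant depending on $p,\epsilon,\delta$", or even by $n^2\ge K_0/2$. We have not optimized the constants in (3).

## 6 DISCUSSION

**Do more dimensions reduce false positives?** At $\epsilon=0$ they do not, for the SL-distance. By Lem. 4.1, changing $K$ only rescales $\Gamma$. Accordingly, our proof uses (2) only through $Kp^3n^3\ge\epsilon$. The confidence $1-\delta$ comes from the concentration of the noise.

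**What about very small bicliques?** The illustration in [4] takes $n=5$, $p=0.2$, $K=50$, $\epsilon=0$ and $\delta=0.02$. It lies outside (3), and its conclusion fails for large $N$. Indeed $F(35,1)=3.304>3.24=F(25,5)$, so $\Gamma<0$ whenever the control adds at least 35 edges. As $N\to\infty$, the probability of this event tends to $\Pr[\mathrm{Poisson}(25)\ge35]\approx0.034$.

## 7 CONCLUSION AND FUTURE WORK

Under the size conditions (3), the SpotLight criterion follows from two facts about random noise: it adds few surplus edges, and it creates no large degree. Like the original theorem, our results concern the distance averaged over the sketch. A natural next step is to find the least $K$ for which a single realized sketch achieves the separation.

## APPENDIX A (PROOFS FROM SEC. 4 AND SEC. 5.1)

**Proof of Lem. 4.1.** In each dimension, the two sketches differ by the number of lit edges of $H$. The expected square of this number is $\sum_{f,f'\in H}\Pr[f\text{ and }f'\text{ are lit}]$.

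Fix $f=(s,d)$ and put $t=\deg s+\deg d$. Exactly $t-2$ other edges share an end with $f$, and $M-t+1$ edges are disjoint from it. Hence the sum over $f'$ is

$$p^2+(t-2)p^3+(M-t+1)p^4=p^2\big[(1-p)^2+p(1-p)t+p^2M\big].$$

Sum this over the $M$ edges $f$, on which $t$ averages $2D$, and over the $K$ dimensions. ∎

**Proof of Thm. 5.1.** Put

$$x=pn,\qquad \eta=\frac{x}{8(1+x^2)}\le\frac1{16}.$$

Since $K_0\delta\ge\max\{1,x^2/4\}$, condition (3) gives $n^2\ge400/\delta$ and $p\le1/10$. In particular $n\ge20$. Let $M$ and $\Delta$ be the size and maximum degree of the set of edges added in $\mathcal G_{ER}$.

*Few edges.* The count $M$ is binomial, with mean $n^2$ and variance at most $n^2$. By Chebyshev's inequality,

$$\Pr[M>(1+\eta)n^2]\le\frac1{\eta^2n^2}=\frac{256K_0\delta}{n^2}\le0.64\,\delta.$$

*Small degrees.* For $\alpha>0$, let $j=\lfloor\alpha n\rfloor+1$. A union bound over stars with $j$ edges, together with $\binom Nj\le(eN/j)^j$, gives

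$$\Pr[\Delta>\alpha n]\le2N\binom Nj\Big(\frac{n^2}{N^2}\Big)^j\le\frac{2en}{\alpha}\Big(\frac{en}{\alpha N}\Big)^{\lfloor\alpha n\rfloor}.\tag{5}$$

Take $\alpha=1/4$. We have $4en/N<1/16$, and $2^n\ge128n^3$ for $n\ge20$. So

$$\Pr[\Delta>n/4]\le128en\,2^{-n}\le e/n^2<0.01\,\delta.$$

*Comparison.* With probability at least $1-\delta$, neither event occurs. Then Lem. 4.1 and the monotonicity of $F$ give

$$\begin{aligned}
\Gamma/K&\ge F(n^2,n)-F\big((1+\eta)n^2,\,n/4\big)\\
&=\tfrac12(1-p)(3-\eta)\,x^3-\eta x^2\big[(1-p)^2+(2+\eta)x^2\big].
\end{aligned}$$

The first term is at least $\frac9{10}\cdot\frac{47}{32}x^3>1.3x^3$. The subtracted term is at most $(2+\eta)\eta x^2(1+x^2)=\frac{2+\eta}{8}x^3<0.3x^3$. Therefore $\Gamma>Kx^3$, and $Kx^3>\epsilon$ by (2). ∎

## APPENDIX B (PROOFS FROM SEC. 5.2)

Keep $x=pn$, and write $z=a/b$ with

$$a=2(1-p)-\frac{\epsilon}{Kx^3},\qquad b=2p+\frac{(1-p)^2}{pn^2}=\frac{(1-p)^2+2x^2}{xn}.$$

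Then $0<1-2p\le a\le2$ and $b\ge2p$, so $a+b\ge1$.

**Proof of Thm. 5.2.** For the control, write $M=n^2+nZ$. The variance of the binomial $M$ is $(1-o(1))n^2$, so $Z$ converges in distribution to a standard normal $Z_*$ by the central limit theorem. The right side of (5) tends to zero for each fixed $\alpha>0$, so $D/n\to0$ in probability.

Substituting in (1) gives the exact identity

$$\frac{\Gamma-\epsilon}{Kx^3}=a-U-bZ(1+V),$$

where

$$U=2(1-p)\Big(1+\frac Zn\Big)\frac Dn,\qquad V=\frac Zn\cdot\frac{x^2}{(1-p)^2+2x^2}.$$

Both $U$ and $ZV$ tend to zero in probability. Divide by $a+b\ge1$ and put $\lambda=a/(a+b)$. The event $\Gamma<\epsilon$ becomes

$$\lambda-(1-\lambda)Z+R<0,\qquad\text{where }R\to0\text{ in probability}.$$

Every subsequence has a further subsequence on which $\lambda$ converges to some $\lambda_*\in[0,1]$. On it, the left side converges in distribution to $\lambda_*-(1-\lambda_*)Z_*$. This limit is either a nondegenerate normal variable or the constant 1, so it has no atom at zero. Hence

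$$\Pr[\Gamma<\epsilon]\to1-\Phi\big(\lambda_*/(1-\lambda_*)\big),$$

with the convention $\Phi(\infty)=1$. Since $z=\lambda/(1-\lambda)$, the quantity $1-\Phi(z)$ has the same limit there. The difference therefore tends to zero along the whole sequence. ∎

**Proof of Cor. 5.3.** (a) By Thm. 5.2, the rate tends to zero exactly when $a/b\to\infty$. Since $1-b\le a\le2$, this is equivalent to $b\to0$, and hence to $p+1/(pn^2)\to0$. The claim follows because $N/n\to\infty$ and

$$\frac{K_0}{n^2}=\frac1{4\delta}\Big(p+\frac1{pn^2}\Big)^2.$$

(b) Here $K_0=\frac{25}{18}n^2+25+\frac{225}{2n^2}$, which is less than $2n^2$ for $n\ge7$. Also $z\to(1-p)/p=2$. The false positive rate thus tends to $1-\Phi(2)>0.022>\delta$. ∎
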